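# Exact Monte Carlo Rewards for Information-Oriented Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when a ρ-POMDP, known only through a simulator, can be handed to a planner for ordinary POMDPs without any bias. Each simulated trajectory must then receive a bounded random reward whose mean, given the history, is exactly ρ of the true belief. For rewards that depend on the belief over a finite-valued variable, we prove that this is possible at subexponential cost if and only if ρ is Lipschitz-continuous. For every non-affine Lipschitz ρ, the optimal number of simulator calls at depth $T$ is $\Theta(\kappa T^2)$, at any fixed high confidence. The coverage $\kappa$ is at most $|\mathcal S||\mathcal Z|$ and is finite in many continuous problems. No mixing or positivity assumption is made. The same order of cost holds in expectation for polynomial and smooth rewards and, with finite variance in place of boundedness, for entropy.

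## 1 INTRODUCTION

Monte Carlo planners such as POMCP [1] rest on a simple fact. The reward of the simulated state is a bounded and unbiased sample of the reward of the current belief, at any depth and from the first visit of a node. This fails in ρ-POMDPs [2], where the reward is a nonlinear function of the belief.

Thomas, Hutin and Buffet [3] respond with ρ-POMCP(β). It carries a bag of particles along each descent, inserts the trajectory's own state into that bag, and applies ρ to the particles accumulated in each node. Such rewards are biased, and the analysis in [3] is asymptotic.

We determine when the missing fact can be restored exactly, and at what cost. The following table gives the worst-case number of simulator calls needed for one bounded, exactly unbiased reward at depth $T$.

| Reward on the belief over a finite-valued variable | Simulator calls |
|---|---|
| affine | $0$ |
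| Lipschitz, not affine | $\Theta(\kappa T^2)$ (Theorems 1 and 5) |
| not Lipschitz | $\Omega(2^T)$, if possible at all (Theorem 4) |

Costs are $(1-\delta)$-quantiles, for any fixed small $\delta$. We also locate the threshold on the size of the rewards. There is an explicit constant $L(\rho)$ such that rewards in $[-B,B]$ have at most quadratic cost when $B>L(\rho)$, and at least exponential cost when $B<L(\rho)$.

The construction starts from the distinctive step of [3], the insertion of the trajectory state into the bag. We use it to assign a random *level* to the trajectory. The part of the belief lying below that level can be sampled exactly and cheaply, although the whole belief cannot. The trajectory is paid its marginal contribution to the reward of that part, and these contributions telescope to ρ. Without the trajectory's hidden states, even nonconstant affine rewards have exponential cost.

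Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the samplers and their use in planning. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2 RELATED WORK

Araya-López et al. [2] introduced ρ-POMDPs and treated convex rewards. Fehr et al. [4] used Lipschitz continuity as a sufficient condition for point-based methods with a known model. Here that condition turns out to be necessary and sufficient, in a simulator setting.

Bargiacchi [5] and Thomas et al. [3] adapted POMCP using plug-in rewards, as Benchetrit et al. [6] did for continuous spaces. Finite-sample analyses of particle planners include [7], under bounded trajectory importance ratios, [8], for tree search with state-dependent rewards, and [9], under a Doeblin condition. Golowich et al. [10] give approximate sampling bounds that are polynomial in the horizon. All of these methods retain a particle approximation error.

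The closest work uses the fact that simulated data come with one exact posterior sample.

- Lee, Doucet and Łatuszyński [11, Sec. 6.3] combine such a sample with a particle filter to estimate *linear* functionals without bias.
- Grosse et al. [12] and Saad et al. [13] use it to obtain stochastic upper and lower *bounds* on log-likelihoods and entropies. Theorem 3 gives unbiased estimates of these quantities.

Random truncation and couplings [14, 15] remove bias without a posterior sample, but their outputs are generally unbounded. Theorem 4(b) shows that this is unavoidable at subexponential cost. Bernoulli factories [16, 17] give bounded outputs, but need exact independent samples, which are unavailable for beliefs. To our knowledge, the characterization above and its matching cost bounds are new.

Several ingredients are borrowed:

- Lemma 1 is the conditional particle filter identity of [18].
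- The expansion in Lemma 2 appears in [19].
- The level is the auxiliary variable of slice sampling [20].
- Paying marginal contributions along a path follows Aumann and Shapley [21].
- The estimator of the logarithm of a probability is DeGroot's [22].

## 3 BACKGROUND

### 3.1 POMDPs and coverage

State and observation spaces are standard Borel, and there are finitely many actions. The process is
$$X_1\sim b_0,\qquad z_t\sim g(z\mid X_t)\,dz,\qquad X_{t+1}\sim P_{a_t}(X_t,\cdot),$$
where $dz$ is a σ-finite measure. A **call** is a draw from $b_0$ or from $P_a(x,\cdot)$, for any chosen $x$ and $a$. The finite-valued density $g$ can be evaluated.

This includes a bare simulator $(s',z)\sim\mathcal G(s,a)$ with finite $\mathcal Z$: take $x=(s',z)$ and let $g$ be an indicator. The first observation may be void.

A policy chooses $a_t$ from $h_t=(z_1,a_1,\dots,z_t)$ and independent randomness. By conditioning on that randomness, we may take it to be deterministic. Write $h=h_T$, $g_t=g(z_t\mid\cdot)$ and $P_t=P_{a_t}$. The likelihood $p(h)$ is the total mass of
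$$b_0(dx_1)g_1(x_1)\prod_{t=2}^T P_{t-1}(x_{t-1},dx_t)g_t(x_t).\tag{1}$$
We only consider histories with $0<p(h)<\infty$, which have probability one. Given $h$, the law of $X_{1:T}$ is (1) divided by $p(h)$. Its last marginal is the belief $b(h)$.

Let $\mathcal X_t$ be sets with $b_0(\mathcal X_1)=1$ and $P_a(x,\mathcal X_{t+1})=1$ for $x\in\mathcal X_t$. Let $p_{t:r}(x)$ be the likelihood of $z_{t:r}$ starting from $X_t=x$.

**Definition.** The model has **coverage at most $\kappa$** if, for all $t\le r\le T$, there is a measurable function $e_{t:r}(h_r)\ge\sup_{x\in\mathcal X_t}p_{t:r}(x)$ such that
$$\int e_{t:r}\,dz_{t:r}\le\kappa$$
for every $z_{1:t-1}$ and every deterministic policy.

This is a controlled version of Shtarkov's sum [23], and $\kappa\ge1$. There are two basic examples.

1. If $|\mathcal X_t|\le\kappa$ for all $t$, take $e_{t:r}=\sum_xp_{t:r}(x)$. So $\kappa=|\mathcal S||\mathcal Z|$ is valid for every finite POMDP with a bare simulator.
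2. Suppose $g(z\mid x)\le\bar g(z)$ and $P_a(x,\cdot)\le\bar P_a$, where each $\bar P_a$ has mass at most $d$. Then $\kappa=d\int\bar g$ is valid, with $e_{t:t}=\bar g(z_t)$ and $e_{t:r}=\bar g(z_t)\bar P_{a_t}(p_{t+1:r})$. This covers bounded dynamics and sensors with nondegenerate additive Gaussian noise.

### 3.2 ρ-POMDPs and reward samplers

A **reward sampler** receives a simulated trajectory $(X_{1:T},h)$, makes an almost surely finite number $K$ of calls, and returns a number $R$. It is **exact** if
$$\mathbb E[R\mid h]=\rho(b(h))\quad\text{for every history }h.$$
Costs are measured over both the trajectory and the sampler's randomness. A reward $\rho(b,a)$ is handled separately for each action.

Except in Section 4.3, ρ depends on the belief through the law of a variable $c(x)\in\{1,\dots,m\}$, and we view it as a function on that simplex. Taking $c(x)=s$ covers every reward $\rho(b,a)$ on a finite state space.

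For $\mu\in\mathbb R_+^m$, write $|\mu|=\|\mu\|_1$ and define
$$F(\mu)=|\mu|\,\rho(\mu/|\mu|),\quad F(0)=0,\qquad 
L=L(\rho)=\sup_{\mu,\nu\ge0,\ \nu\ne0}\frac{|F(\mu+\nu)-F(\mu)|}{|\nu|}.$$
Comparing two vectors through their coordinatewise minimum shows that $L$ is the $\ell_1$-Lipschitz constant of $F$. Adding $\nu$ moves the normalization of $\mu$ by at most $2|\nu|/|\mu+\nu|$. Hence
$$\max(\|\rho\|_\infty,\operatorname{Lip}\rho)\le L\le\|\rho\|_\infty+2\operatorname{Lip}\rho .$$
Thus $L$ is finite exactly when ρ is Lipschitz. If ρ is a maximum of α-vectors, then $L\le\max_\alpha\|\alpha\|_\infty$.

### 3.3 Cumulative bags

The trajectory state must be used with care. The importance-sampling version of [3, Algorithm 1] weights it by its observation likelihood and accumulates unnormalized weights. This counts the observation twice. A related danger is noted in [8].

For example, take a static fair bit, a sensor that is correct with probability $3/4$, and $n\ge1$ additional particles. At the node reached by observing 1, each visit adds expected weight $3n/8+9/16$ to state 1 and $n/8+1/16$ to state 0. The stored belief therefore converges to
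$$\frac{6n+9}{8n+10}>\frac34 .$$
If the only reward is $\|b\|_\infty$ at that depth, the root value has the wrong limit. So the convergence theorem of [3] does not hold for this variant as printed. The example does not affect the rejection variant or the case $|\beta|=0$.

## 4 EXACT REWARD SAMPLERS FOR ρ-POMDPs

We use bags of size $N=\lceil\kappa T\rceil\le2\kappa T$. Only the cost bounds depend on this choice. Exactness holds for every $N\ge1$ and every model.

### 4.1 Sampling below a level

**Free runs.** A free run is a bootstrap particle filter along $h$. Its first bag consists of $N$ draws from $b_0$. Each particle at time $t>1$ independently chooses a parent with probability proportional to $g_{t-1}$ and moves by $P_{t-1}$. Let $\beta_t$ be the empirical measure of the bag, and put
$$W_t=\prod_{r\le t}\beta_r(g_r),\qquad W_0=1.$$
Let $Y_t$ be a particle of $\beta_t$ chosen proportionally to $g_t$. The run returns $(W,Y)=(W_T,Y_T)$. If all weights vanish at some step, it returns $W=0$.

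**Planted runs.** A planted run is the same, except that its first particle is set to $X_t$ at each time $t$. Its weight $W^*$ is almost surely positive. Either kind of run uses at most $NT$ calls.

**Lemma 1.** *For measurable $f\ge0$, a free run along $h$ satisfies*
$$\mathbb E[Wf(W,Y)]=p(h)\,\mathbb E[f(W^*,X_T)\mid h].$$

*Proof.* We prove a stronger statement by induction on $t$. The law of $(\beta_{1:t},Y_t)$, weighted by $W_t$, is obtained by taking $x_{1:t}$ from the measure (1) at horizon $t$, planting it, and returning the bags together with $x_t$.

Let $\xi$ be the first particle at time $t$. By exchangeability,
$$\mathbb E[W_tf(\beta_{1:t},Y_t)]=\mathbb E[W_{t-1}g_t(\xi)f(\beta_{1:t},\xi)].$$
For $t=1$ this is the claim. For $t>1$, given the earlier bags, the parent of $\xi$ is distributed as $Y_{t-1}$ and is independent of the other new particles. The induction hypothesis replaces this parent by $x_{t-1}$. Moving and weighting it supplies the factor $P_{t-1}(x_{t-1},dx_t)g_t(x_t)$. The other particles are generated as in a planted run. ∎

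**Lemma 2.** *There is a function $D(h)\ge\mathbb E[W^*\mid h]$ such that, under every policy,*
$$\mathbb E\frac{D(h)}{p(h)}\le\Big(1+\frac{\kappa-1}{N}\Big)^T<3 .$$

*Proof.* Fix $h$ and the planted path $x_{1:T}$, and let $\Gamma_t(f)=\mathbb E[W_{t-1}\beta_t(f)]$ in the planted run. Then $\Gamma_1=\frac1N\delta_{x_1}+(1-\frac1N)b_0$ and
$$\Gamma_t(f)=\tfrac1N\Gamma_{t-1}(g_{t-1})f(x_t)+\big(1-\tfrac1N\big)\Gamma_{t-1}(g_{t-1}P_{t-1}f).$$
Expand according to the set $I=\{t_1<\dots<t_k\}$ of times at which the first term is chosen. With $t_{k+1}=T+1$ and $p(h_0)=1$, the mean of $W^*$ is
$$\Gamma_T(g_T)=\sum_{I\subseteq\{1,\dots,T\}}N^{-k}\big(1-\tfrac1N\big)^{T-k}\,p(h_{t_1-1})\prod_{j=1}^kp_{t_j:t_{j+1}-1}(x_{t_j}).$$
Define $D(h)$ by replacing each factor $p_{t:r}(x_t)$ with $e_{t:r}$.

The observations have density $p(h)$, so $\mathbb E[D/p]\le\int D\,dz_{1:T}$. Integrate each term block by block, starting from the last. Each envelope contributes at most $\kappa$, and the initial likelihood contributes 1. The binomial theorem concludes. ∎

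**Levels.** The level of the trajectory is
$$w=UW^*,\qquad U\text{ independent and uniform on }(0,1).$$
Let $q(u)=\Pr(w\le u\mid h)$.

For $u>0$, the procedure $\mathrm{Draw}(u)$ repeatedly generates a fresh free run $(W,Y)$ and an independent uniform $V\in(0,u)$. It returns $(Y,V)$ the first time that $V<W$.

**Lemma 3.** *Given $h$, the level has a density bounded by $1/p(h)$. The output of $\mathrm{Draw}(u)$ has exactly the law of $(X_T,w)$ given $h$ and $w\le u$. Each trial succeeds with probability*
$$\frac{p(h)\,q(u)}{u}\ \ge\ \frac{p(h)}{D(h)+u}.\tag{2}$$

*Proof.* By Lemma 1,
$$\mathbb E[f(X_T,w)\mid h]=\frac1{p(h)}\,\mathbb E\int_0^Wf(Y,v)\,dv .\tag{3}$$
So $w$ has density $\Pr(W>v)/p(h)$, and $q(u)>0$ for all $u>0$. Restricting (3) to levels at most $u$ gives
$$\mathbb E[f(X_T,w);\,w\le u\mid h]=\frac{u}{p(h)}\,\mathbb E[f(Y,V);\,V<W].$$
This identifies the output law and the success probability. Finally, Lemma 1 and Jensen's inequality give
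$$\Pr(V<W)\ge\mathbb E\frac{W}{W+u}=p(h)\,\mathbb E\Big[\frac1{W^*+u}\,\Big|\,h\Big]\ge\frac{p(h)}{D(h)+u}.\qquad∎$$

### 4.2 Lipschitz rewards

Assume $0<L<\infty$ and fix $\varepsilon\in(0,1/4]$.

**Marginal contributions.** A *symbol* is an element of $\{1,\dots,m\}\times\{0,1\}$. It is *marked* if its second coordinate is 1. Write a law on symbols as $Q=(Q^0,Q^1)$, let $s=|Q^1|$, and put
$$\Psi_0(Q)=F(Q^0+Q^1)-F(Q^0).$$
We will need a bounded unbiased estimate of $\Psi_0(Q)/s$, with no known lower bound on $s$. We obtain it by repeatedly approximating a residual, in the spirit of [16].

Let $\widehat Q_n$ be the empirical law of $n$ independent symbols of law $Q$. For $j\ge0$ and $i\ge1$, define
$$n_{j,i}=\lceil18m\,i^2\varepsilon^{-4j-4}\rceil,\qquad 
\chi_{j,i}=\frac{\Psi_j}{\max(s,\varepsilon/i)},\qquad 
\bar\chi_{j,i}(Q)=\mathbb E\,\chi_{j,i}(\widehat Q_{n_{j,i}}),$$
$$A_j=\sum_{i\ge1}s(1-s)^{i-1}\bar\chi_{j,i},\qquad\Psi_{j+1}=\Psi_j-sA_j .$$
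These functions depend only on ρ and ε.

**Lemma 4.** *Let $L_j=(2\varepsilon)^jL$. Then $|\Psi_j|\le L_js$. Consequently $|\chi_{j,i}|\le L_j$, and $\sum_jA_j=\Psi_0/s$ whenever $s>0$.*

*Proof.* We prove the bound by induction, together with
$$\operatorname{Lip}\Psi_j+L_j\le\lambda_j:=3L(2/\varepsilon)^j .$$
Both hold for $j=0$, because $F$ is $L$-Lipschitz.

Assume them for $j$. Then $\chi_{j,i}$ is bounded by $L_j$ and is $(\lambda_ji/\varepsilon)$-Lipschitz. So is $\bar\chi_{j,i}$, because coupling the symbols maximally gives $\mathbb E\|\widehat Q_n-\widehat Q'_n\|_1\le\|Q-Q'\|_1$.

Since $\mathbb E\|\widehat Q_n-Q\|_1\le\sqrt{2m/n}$, the choice of $n_{j,i}$ gives $|\bar\chi_{j,i}-\chi_{j,i}|\le\varepsilon L_j$.

For $s>0$, we have $\chi_{j,i}=\Psi_j/s$ unless $i<\varepsilon/s$. The exceptional indices have total weight $\sum_{i<\varepsilon/s}s(1-s)^{i-1}\le\varepsilon$, and for them the difference is at most $L_j$. Thus $|A_j-\Psi_j/s|\le2\varepsilon L_j$, which is the first bound for $j+1$.

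For the second bound, differentiate $sA_j$ along a segment in $\{s>0\}$. The series of almost-everywhere derivatives converges uniformly there. Per unit of $\ell_1$ length, it is bounded by
$$\sum_is^2(1-s)^{i-1}\frac{\lambda_ji}{\varepsilon}
+L_j\sum_i\Big|\frac{d}{ds}s^2(1-s)^{i-1}\Big|\le\frac{\lambda_j}{\varepsilon}+3L_j .$$
This Lipschitz bound extends to $s=0$ because $|sA_j|\le L_js$. Hence
$$\operatorname{Lip}\Psi_{j+1}+L_{j+1}\le4\lambda_j+\lambda_j/\varepsilon\le\lambda_{j+1}.\qquad∎$$

> **Algorithm 1: exact reward for the trajectory $(X_{1:T},h)$**
>
> 1. Perform a planted run, draw the level $w$, and set $u=2^{\lceil\log_2w\rceil}$.
> 2. Generate symbols $(c(Y),\mathbf 1_{V>u/2})$, with $(Y,V)\leftarrow\mathrm{Draw}(u)$, until one is marked. Let $G$ be their number.
> 3. Draw $J$ with $\Pr(J=j)=(1-2\varepsilon)(2\varepsilon)^j$ for $j\ge0$.
> 4. Generate $n_{J,G}$ further symbols, with empirical law $\widehat Q$.
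> 5. Return $R=\chi_{J,G}(\widehat Q)\big/\big((1-2\varepsilon)(2\varepsilon)^J\big)$.

**Theorem 1.** *For every Lipschitz ρ, Algorithm 1 is exact and $|R|\le L/(1-2\varepsilon)$. In every model of coverage at most $\kappa$, under every policy, and for every $\delta\in(0,1)$,*
$$\Pr\big(K>Cm\,\varepsilon^{-4}\delta^{-17}\kappa T^2\big)\le\delta,$$
*where $C$ is a universal constant.*

*Proof.* The bound on $R$ follows from Lemma 4.

*Exactness.* Fix $h$. For each integer power $u$ of two, define
$$\mu_u(i)=\Pr(c(X_T)=i,\ w\le u\mid h),\qquad\pi_u=\Pr(u/2<w\le u\mid h).$$
Step 1 selects $u$ with probability $\pi_u$. By Lemma 3, the symbols are then independent with law
$$Q_u=(\mu_{u/2},\ \mu_u-\mu_{u/2})/q(u).$$
Their marking probability is $s=\pi_u/q(u)\ge\pi_u>0$, so the algorithm halts almost surely. Lemma 4 and the homogeneity of $F$ give
$$\mathbb E[R\mid h,u]=\sum_jA_j(Q_u)=\frac{F(\mu_u)-F(\mu_{u/2})}{\pi_u}.$$
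Each numerator is at most $L\pi_u$ in absolute value, including when $\pi_u=0$. The following series therefore converges absolutely and telescopes:
$$\mathbb E[R\mid h]=\sum_u\big(F(\mu_u)-F(\mu_{u/2})\big)=\rho(b(h))-F(0)=\rho(b(h)).$$

*Cost.* Let $\eta=\delta/11$, and abbreviate $p=p(h)$ and $D=D(h)$.

1. By Lemmas 2 and 3 and Markov's inequality, the bounds $D/p\le3/\eta$ and $\eta p\le w\le D/\eta$ hold outside an event of probability at most $3\eta$.
2. The interval $[\eta p,3p/\eta^2]$ meets at most $2+\log_2(3/\eta^3)\le5/\eta$ dyadic intervals. So $w$ falls in one of them with $\pi_u<\eta^2$ with probability at most $5\eta$.
3. If $s\ge\eta^2$, then $G\le\eta^{-3}$ except with probability at most $\eta$.
4. Except with probability at most $\eta$, we have $(2\varepsilon)^J\ge\eta$. As $\varepsilon\ge(2\varepsilon)^2$, this implies $\varepsilon^{-J}\le\eta^{-2}$.

Outside these events, at most $20m\varepsilon^{-4}\eta^{-14}$ symbols are requested. By (2), each needs on average at most $(D+u)/p\le9\eta^{-2}$ runs. In rejection sampling, the numbers of trials are independent of the accepted values. Markov's inequality thus bounds the number of free runs by $180m\varepsilon^{-4}\eta^{-17}$, except with further probability $\eta$.

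The total failure probability is at most $11\eta$, and each run costs at most $2\kappa T^2$ calls. ∎

Section 5.3 shows that the expected cost cannot be bounded for all Lipschitz rewards.

### 4.3 Variants with bounded expected cost

Smoother rewards allow simpler samplers, which call $\mathrm{Draw}(w)$ directly. By (2) and Lemma 2, the expected number of runs in one such call is at most
$$\mathbb E\frac{D(h)+w}{p(h)}\le\frac32\,\mathbb E\frac{D(h)}{p(h)}<5 .\tag{4}$$

**Polynomial and smooth rewards.** Let $\rho(b)=\int f\,db^{\otimes k}$, where $f$ is a bounded symmetric function of $k$ states. Examples are the variance of a bounded feature and the collision probability. Obtain $Y_1,\dots,Y_k$ from $k$ calls to $\mathrm{Draw}(w)$, and return
$$R=k\,f(X_T,Y_2,\dots,Y_k)-(k-1)\,f(Y_1,Y_2,\dots,Y_k).\tag{5}$$

**Theorem 2.** *Consider any model of coverage at most $\kappa$ and any policy.*

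*(a) The sampler (5) is exact, $|R|\le(2k-1)\|f\|_\infty$, and $\mathbb EK\le(2+10k)\kappa T^2$.*

*(b) Let $\rho(b)=\psi(b(\phi))$, where $\phi$ takes values in $[0,1]^m$ and $\psi$ is $C^4$ near that cube. There is an exact sampler with $|R|\le C_\psi$ and $\mathbb EK\le C\kappa T^2$.*

*Proof.* Fix $h$. By (3), the measure $\mu_u=\Pr(X_T\in\cdot,\ w\le u\mid h)$ equals $\int_0^u\nu_v\,dv$, where $\nu_v=\Pr(Y\in\cdot,\ W>v)/p(h)$. The state returned by $\mathrm{Draw}(u)$ has law $b_u=\mu_u/q(u)$.

Define the tangent of ρ at $b$, in the two cases, by
$$\alpha(b,x)=k\int f(x,\cdot)\,db^{\otimes(k-1)}-(k-1)\rho(b),$$
$$\alpha(b,x)=\psi(v)+\nabla\psi(v)\cdot(\phi(x)-v),\qquad v=b(\phi).$$
The function $u\mapsto q(u)\rho(b_u)$ is locally absolutely continuous on $(0,\infty)$, with derivative $\nu_u(\alpha(b_u,\cdot))$ almost everywhere. In case (b) this is the chain rule. In case (a) it follows from the quotient rule and the identity
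$$\mu_u^{\otimes k}(f)=k\int_0^u(\nu_v\otimes\mu_v^{\otimes(k-1)})(f)\,dv,$$
obtained by singling out the largest of $k$ levels.

The function tends to $0$ as $u\to0$ and to $\rho(b(h))$ as $u\to\infty$. Since α is bounded, integration gives
$$\rho(b(h))=\mathbb E[\alpha(b_w,X_T)\mid h].\tag{6}$$
Given $(h,w,X_T)$, the mean of (5) is $\alpha(b_w,X_T)$. Together with (4), this proves (a).

For (b), condition on $(h,w,X_T)$. We must estimate $\chi(v)$ at $v=b_w(\phi)$, where $\chi(v)=\psi(v)+\nabla\psi(v)\cdot(\phi(X_T)-v)$ has a $C^3$ norm bounded in terms of ψ. We use extrapolation and random truncation [14]; see [17] for a related factory.

Let $M_n$ be the expected value of χ at the mean of $n$ independent copies of $\phi(Y)$, with $Y\sim b_w$. For $n=2^j$, take $4n$ copies, with mean $\bar v$ and empirical covariance Σ. Let $\chi^{(r)}$ be the average of χ over the means of all subsets of size $r$. Set
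$$\Delta_j=2\chi(\bar v)-3\chi^{(2n)}+\chi^{(n)}.$$
The mean of a uniform $r$-subset has expectation $\bar v$ and covariance $\Sigma\,(4n-r)/(r(4n-1))$. The Taylor terms of orders 0, 1 and 2 therefore cancel in $\Delta_j$. By Hoeffding's inequality for sampling without replacement, the third absolute central moments are $O(n^{-3/2})$. Hence $|\Delta_j|\le C'_\psi2^{-3j/2}$.

Let $\Delta_{-1}$ be twice the value of χ at the mean of two copies, minus its value at the first copy. Then $\mathbb E\Delta_{-1}=2M_2-M_1$, and for $j\ge0$,
$$\mathbb E\Delta_j=(2M_{4n}-M_{2n})-(2M_{2n}-M_n).$$
So $\sum_{j\ge-1}\mathbb E\Delta_j=\chi(v)$.

Choose $j\ge-1$ with probability proportional to $2^{-3j/2}$, and return $\Delta_j$ divided by that probability. The output is bounded, and it is exact by (6). The expected number of copies is a universal constant, so (4) gives the cost. ∎

**Entropy rewards.** Entropy is not Lipschitz, so we must allow unbounded rewards. Let $G$ now be the number of trials in one call to $\mathrm{Draw}(w)$, and set
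$$\ell=1+\log w-\sum_{j=1}^{G-1}\frac1j .\tag{7}$$

**Theorem 3.** *Consider any model of coverage at most $\kappa$ and any policy.*

*(a) For every history, $\mathbb E[\ell\mid h]=\log p(h)$ and $\operatorname{Var}(\ell\mid h)\le1+\pi^2/6$. The expected cost is at most $12\kappa T^2$.*

*(b) The negentropy of a variable $c(X_T)$ with $m$ values has an exact sampler with $\mathbb E[R^2\mid h]\le(5+\log m)^2$ and $\mathbb EK=O(m\kappa T^2)$.*

*(c) Suppose $T\ge2$ and the transitions have computable densities $P_a(x,x')\le\bar P_a(x')$ with $\int\bar P_a\le d$. With $O(d\kappa T^2)$ expected calls, one can return $\log b(h)(X_T)$ plus an error that, given $h$, has mean zero and second moment at most 12. This is an exact sampler for the differential negentropy whenever the latter is finite.*

*Proof.* (a) Given $(h,w)$, the variable $G$ is geometric with parameter $\theta=p(h)q(w)/w$. Let $S=\sum_{j<G}1/j$. Summing over the events $\{G>j\}$ gives
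$$\mathbb ES=\sum_{j\ge1}\frac{(1-\theta)^j}{j}=-\log\theta,$$
$$\mathbb ES^2=\sum_{j\ge1}(1-\theta)^j\Big(\frac1{j^2}+\frac2j\sum_{i<j}\frac1i\Big)=\sum_{j\ge1}\frac{(1-\theta)^j}{j^2}+\log^2\theta .$$
Thus, given $(h,w)$, the estimate ℓ has mean $\log p(h)+1+\log q(w)$ and variance at most $\pi^2/6$.

Since $w$ has a density, $q(w)$ is uniform given $h$. Its logarithm has mean $-1$ and variance 1. The cost follows from (4).

(b) Let $\ell'$ be the estimate (7) computed after replacing $g_T(x)$ by $g_T(x)\mathbf 1_{c(x)=c(X_T)}$. This treats $c=c(X_T)$ as observed. By (a), its mean given $(h,c)$ is $\log p(h,c)$.

Return $R=\ell'-\ell$. It equals $\log\Pr(c\mid h)$ plus two errors that, given $h$, have mean zero and second moment less than 3. This proves exactness.

The variable $-\log\Pr(c\mid h)$ exceeds $\log m+y$ with probability at most $e^{-y}$. So the conditional $L^2$ norm of $R$ is at most $\log m+\sqrt2+2\sqrt3<5+\log m$.

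The modification only decreases the planted weight. Hence (4) applies with $D(h)/p(h,c)$ in place of $D(h)/p(h)$, and this ratio has mean at most $3m$.

(c) Compute $\ell'$ at horizon $T-1$, with last weight $g_{T-1}(x)P_{T-1}(x,X_T)$. Given $(h,X_T)$, the path $X_{1:T-1}$ follows the corresponding normalized measure (1). So $\ell'$ estimates the logarithm of the joint density $p(h_{T-1},X_T)$, as in (a).

Return $\ell'+\log g_T(X_T)-\ell$. Bayes' rule and (a) give the claims about the error.

The modified planted weight has conditional mean at most $D(h_{T-1})\bar P_{a_{T-1}}(X_T)$. After division by $p(h_{T-1},X_T)$, this has mean at most $3d$, which gives the cost. ∎

### 4.4 Use in planning

Consider the POMDP whose state is the whole trajectory so far, and whose reward for action $a$ is the output of an exact sampler for $\rho(\cdot,a)$. Rewards are not part of the observations. This is an ordinary POMDP, and Theorems 1 and 2 provide a generative model for it with bounded rewards.

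**Corollary.** *For the rewards of Theorems 1 and 2 and a discount factor $\gamma<1$, this POMDP has the same value as the ρ-POMDP at every history, for every policy. In particular, the two have the same optimal policies.*

*For the rewards of Theorem 2, suppose the coverage is at most $\kappa$ at all horizons. The value of any policy can then be estimated within $\epsilon$, with probability at least $1-\delta$, using*
$$O_\rho\big(\kappa(1-\gamma)^{-4}\epsilon^{-2}\log(2/\delta)\big)$$
*expected calls, for $\epsilon,\delta\in(0,1)$.*

*Proof.* The two problems have the same laws of histories and the same conditional mean rewards. For the estimate, draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$, simulate to depth $T$, and return $R/(1-\gamma)$. This is bounded and unbiased for the value. Since $\mathbb ET^2\le2/(1-\gamma)^2$, Theorem 2 and Hoeffding's inequality conclude. ∎

POMCP can be run unchanged on this generative model, with no cumulative bags for computing rewards. Conditionally on earlier descents, its tree and rollout rules form a history-dependent policy. The exactness and cost bounds therefore apply to each reward of each descent.

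## 5 LOWER BOUNDS

The problems below have a single action. Within each family, the state space, $g$ and $c$ are fixed and may be known to the sampler. Only the simulator varies.

### 5.1 A rare branch forces exponential cost

**Theorem 4.** *Fix ρ and $B>0$. Consider a sampler with $|R|\le B$ that is exact at depth $T$ in all models of coverage at most 2. Suppose that either*

*(a) $B<L(\rho)$, or*

*(b) ρ is not constant and the sampler receives only the history.*

*Then $\Pr(K>c_02^T)\ge c_0$ in some model of coverage 1, where $c_0>0$ depends only on ρ and $B$.*

*Proof.* Let $\mu,\nu\in\mathbb R_+^m$, with $|\mu|=1$ and $\nu\ne0$. A state consists of a clock, a fixed value of $c$, and a fixed branch in $\{*\}\cup\{0,1\}^T$. Branch $*$ emits fair bits. Branch $y$ emits $y_t$ at time $t$.

- Model $\mathcal M_0$ starts in branch $*$ with $c\sim\mu$.
- Model $\mathcal M_y$ has initial law proportional to $\mu$ on branch $*$ plus $2^{-T}\nu$ on branch $y$.

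Their coverages are at most 1 and 2. Write $\mathbb E_0$ and $\mathbb E_y$ for the corresponding expectations.

A call can be coupled in the two models so that the answers differ with probability at most $|\nu|2^{-T}$. Consider inputs with history $y$ and branch $*$, which have the same law in both models. For any integer $n$, the sampler's mean outputs on these inputs differ by at most
$$2B\big(\Pr\nolimits_0(K>n\mid y)+n|\nu|2^{-T}\big).\tag{8}$$

(a) Exactness implies $\|\rho\|_\infty\le B$. Since $B<L$, we can therefore choose $\mu\ne0$ and ν, scaled so that $|\mu|=1$, with
$$\zeta:=|F(\mu+\nu)-F(\mu)|-B|\nu|>0 .$$
After history $y$ in $\mathcal M_y$, the two branches have odds $1:|\nu|$, and the belief over $c$ is proportional to $\mu+\nu$. Exactness gives
$$F(\mu+\nu)=\mathbb E_y[R\mid y,\text{branch }*]+|\nu|\,\mathbb E_y[R\mid y,\text{branch }y],\qquad F(\mu)=\mathbb E_0[R\mid y].$$
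Hence (8) is at least ζ.

(b) Choose a fully supported $b'$ and a belief μ with $\zeta:=|\rho(b')-\rho(\mu)|>0$. Let $\nu=tb'-\mu$, with $t$ large enough that $\nu\ge0$. The input is now just $y$, and the required means are $\rho(\mu)$ and $\rho(b')$. The same coupling shows that (8) is at least ζ.

In both cases, take $n=\lfloor\zeta2^T/(4B|\nu|)\rfloor$. Then $\Pr_0(K>n\mid y)\ge\zeta/(4B)$ for every $y$. ∎

When ρ is not Lipschitz, case (a) applies to every $B$. This includes entropy and the discontinuous threshold reward of [3].

### 5.2 Weak evidence forces quadratic cost

**Theorem 5.** *Let ρ be continuous and not affine, and let $B>0$. There are $c_0>0$ and $T_0$ such that the following holds for all $\kappa\ge4$ and $T\ge T_0$. If a sampler is exact with $\mathbb E[R^2\mid h]\le B^2$ in all models of coverage at most $\kappa$, then $\Pr(K>c_0\kappa T^2)>c_0$ in one of them.*

*Proof.* Choose beliefs $b^0,b^1$ such that $\varphi(r)=\rho((1-r)b^0+rb^1)$ is not affine. By continuity, there are $r_1,r_2,r_3\in(0,1)$ and $\zeta>0$ such that every affine function differs from φ by at least ζ at one of these points. Let $r_*=\min_j\min(r_j,1-r_j)$.

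Take $|\mathcal Z|=\lfloor\kappa/2\rfloor$. A state contains a clock, a fixed fair bit θ, a fixed value $c\sim b^\theta$, and the current observation.

- In $\mathcal M_0$, observations are independent and uniform.
- For $y\in\mathcal Z^T$ and $r\in\{r_1,r_2,r_3\}$, model $\mathcal M_{y,r}$ differs only when $\theta=1$. The observation at time $t$ is then $y_t$ with probability $\omega/|\mathcal Z|$, where $\omega=(r/(1-r))^{1/T}$. The other observations are equally likely.

For $T\ge T_0$, we have $|\omega-1|\le C_\rho/T\le1$, so these models are well defined. Summing over θ and the current observation bounds their coverage by $2|\mathcal Z|\le\kappa$. In $\mathcal M_{y,r}$, the posterior probability of $\theta=1$ after $y$ is $r$.

Suppose that $\Pr_0(K>n)\le c_0$, where $n=\lfloor c_0\kappa T^2\rfloor$. Choose $y$ with $\Pr_0(K>n\mid y)\le c_0$. Then $\Pr_0(K>n\mid y,\theta)\le2c_0$ for both values of θ.

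Given $(y,\theta)$, the input has the same law in all the models. For any call, the Kullback–Leibler divergence of its answer in $\mathcal M_{y,r}$ from its answer in $\mathcal M_0$ is at most the χ² divergence of one modified observation:
$$\frac{(\omega-1)^2}{|\mathcal Z|-1}\le\frac{6C_\rho^2}{\kappa T^2}.$$
By the chain rule and Pinsker's inequality, the executions cut off after $n$ calls are within total variation $C_\rho\sqrt{3c_0}$. The outputs can thus be coupled to disagree with probability at most
$$\tau=C_\rho\sqrt{3c_0}+2c_0.$$

Their second moments given $(y,\theta)$ are at most $B^2/r_*$. By Cauchy–Schwarz, their means differ by at most $2B\sqrt{\tau/r_*}$. Exactness in $\mathcal M_{y,r}$ now gives, for each of the three values of $r$,
$$\big|\varphi(r)-(1-r)\,\mathbb E_0[R\mid y,\theta=0]-r\,\mathbb E_0[R\mid y,\theta=1]\big|\le2B\sqrt{\tau/r_*}.$$
For small $c_0$, the right side is less than ζ, a contradiction. ∎

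Thus the dependence on κ and $T$ is optimal in Theorem 1, in Theorem 2, and in Theorem 3(b) for fixed $m\ge2$. For affine ρ, the reward of the Dirac belief at $X_T$ is exact and needs no call. This completes the table of Section 1.

### 5.3 A kink forces infinite expected cost

Take $\rho(b)=\|b\|_\infty$ on a static bit, with $T=1$, a void observation and $b_0=(\frac12+\eta,\frac12-\eta)$. An exact sampler with $|R|\le B$ sees $n\le K+1$ coin flips and must have mean $\frac12+|\eta|$.

Consider the equal mixture of its execution laws for $\eta>0$ and $-\eta$. By the arithmetic–geometric mean inequality, its density with respect to the execution law for $\eta=0$ is at least
$$(1-4\eta^2)^{n/2}\ge1-4\eta^2n.$$
The two laws are therefore within total variation $4\eta^2\,\mathbb E_0[K+1]$. Their means differ by η, so $\eta\le8B\eta^2\,\mathbb E_0[K+1]$. Letting $\eta\to0$ forces $\mathbb E_0K=\infty$. A bound in probability, as in Theorem 1, is thus necessary for the full Lipschitz class.

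## 6 DISCUSSION

Lipschitz continuity is exactly the condition under which a reward on the belief over a finite-valued variable can be simulated like a state reward, with bounded values, no bias and polynomial cost. Convexity plays no role, so rewards for hiding information are covered along with rewards for gathering it.

The results also explain two design choices of [3]. Bags reduce the factor in Lemma 2 from $\kappa^T$, for one particle, to a constant, for $\kappa T$ particles. Access to the trajectory's hidden states separates polynomial from exponential cost.

Our measure of cost is the number of simulator calls. The samplers (5) and (7) need little further computation. Algorithm 1 has expensive arithmetic and an unoptimized dependence on δ, and the subset averages in Theorem 2(b) are also costly. **A practical exact sampler for piecewise linear rewards** remains to be found, and the boundary case $B=L(\rho)$ is open.

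The number of bags adapts to each trajectory, but their size uses a bound on κ, which can be exponential in the dimension of a continuous problem. The size may be tuned from earlier descents without losing exactness. We have not proved a cost guarantee for such **adaptation to unknown coverage**.

Finally, exactness is relative to the root belief supplied to the planner. After a real observation, no hidden trajectory is available, and Theorem 4(b) applies. The **unexpected transitions** discussed in [3] therefore admit no general repair that samples the new belief exactly from a simulator at subexponential cost.
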